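# An entropy law for greedy ε-indicator approximation of bicriteria Pareto frontiers, with bounds for more criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Diessel (2021) approximates a Pareto frontier by repeatedly adding the nondominated point that is worst covered in the additive ε-indicator. We ask how many more points it uses than a smallest approximation of the same quality. For two criteria the answer is given by an entropy. On every compact instance whose smallest approximations have size of order $1/\varepsilon$, the ratio of the two sizes converges in logarithmic mean to a weighted average of $1/H(p)$. Here $p$ is the normal of the frontier, scaled to sum 1, and $H$ is the Shannon entropy. Ordinary convergence holds if almost all normals avoid an explicit countable set. On the same instances, the infimum of the upper limiting ratio over all nested approximations is $1/\ln 2$, and a change of the insertion rule comes arbitrarily close to it. For any fixed number $K$ of criteria, the worst-case size on instances in the unit cube is of order $\varepsilon^{-(K-1)}$, and the entropy law extends as an upper bound. For three criteria we show that the ratio is unbounded over triangular frontiers.

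*Keywords:* Multiple objective programming; approximation; quality measure; greedy algorithm; interval splitting; entropy

## 1. Introduction

A finite approximation of a Pareto frontier is judged by its error and by its size. The method of Diessel (2021) controls the error exactly: each iteration computes the ε-indicator of the current approximation and adds a point at which this value is attained. Diessel argues that this keeps the approximation small, proves that $O(\varepsilon^{-K})$ iterations suffice for $K$ criteria, and asks how fast the error decreases. To our knowledge, the size of the output has not been compared with the smallest possible size.

In this paper we make this comparison, and call the ratio of the two sizes the *overhead*. The method resembles farthest-point traversal, which is within a factor 2 of the optimal covering radius in every metric space (Gonzalez, 1985). However, the distance underlying the ε-indicator is asymmetric. On a segment with normal $(p_1,p_2)$, the algorithm divides each gap in the ratio $p_2:p_1$. If the segment is steep or flat, it therefore advances through a gap in many small steps. We show that the resulting loss is exactly the reciprocal of the entropy of the normal, and that this law can be integrated over an arbitrary bicriteria frontier.

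### 1.1. Literature Review

The related work falls into two groups.

- **Small approximations of Pareto frontiers.** The grid construction of Papadimitriou & Yannakakis (2000) gives approximations of size $O(\varepsilon^{-(K-1)})$. Vassilvitskii & Yannakakis (2005) and Diakonikolas & Yannakakis (2009) come within a constant factor of the smallest size for two criteria, when $\varepsilon$ is prescribed in advance. Bringmann & Friedrich (2013) compare hypervolume-optimal sets with optimal approximations. Closest to our question is the analysis of the Chord algorithm by Daskalakis et al. (2016), who bound its worst-case ratio to the optimum for convex approximations. Convergence rates of sandwiching methods are proved by Lammel et al. (2023). Other refinement rules for point approximations appear in Hamacher et al. (2007), Legriel et al. (2010) and Boffadossi et al. (2025).

- **Interval splitting.** Kakutani (1976) studied the repeated division of a longest interval in a fixed ratio. The same tree defines the Tunstall and Khodak codes, and its size is known to be governed by an entropy (Drmota et al., 2010; Janson, 2012). We use this result and do not claim it. The constant $1/\ln 2$ for nested point sets on a circle is due to de Bruijn & Erdős (1949). Entropy was used as a potential for interval splitting by Slud (1978).

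Our contribution is to identify the algorithm locally with Kakutani's procedure, to pass from a fixed ratio to arbitrary compact instances, and to obtain bounds for more criteria, where no splitting tree is available.

### 1.2. Our results and organization of the paper

Let $N(\varepsilon)$ be the number of points the algorithm needs to reach error $\varepsilon$, and let $N^*(\varepsilon)$ be the smallest possible number. Section 2 gives the definitions.

Section 3 treats any fixed $K$. For instances in $[0,1]^K$ we improve the bound $O(\varepsilon^{-K})$ to $K(1+1/\varepsilon)^{K-1}$. This order is attained on instances with $N^*(\varepsilon)=1$. We also bound the leading constant for each fixed instance.

Section 4 contains the main result. For every compact bicriteria instance,

$$\varepsilon N^*(\varepsilon)\to\int p_1p_2\,du,\qquad \varepsilon N(\varepsilon)\to\int\frac{p_1p_2}{H(p)}\,du,$$

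where $du$ is the $\ell_1$-length along the frontier. The second limit holds in logarithmic mean. It is an ordinary limit under a nonresonance condition, which covers bounded rational mixed-integer linear programs whose frontier has no segment of slope $-1$.

Section 5 shows that, if the first integral is positive, $1/\ln2\approx1.4427$ is the infimum of the upper limiting overhead over all nested approximations. One explicit rule stays below $1.444$ on all these instances.

Section 6 considers triangular frontiers in three criteria whose normal has smallest entry $\delta$. In logarithmic mean, their overhead lies between constant multiples of $\delta^{-1/2}/\ln(1/\delta)$ and $\delta^{-2}$.

### 1.3. Notation

We write $\mathbf 1=(1,\dots,1)^T$. The relations $a\le b$ and $a<b$ are meant in every component. The closed $r$-neighborhood of a set $B$ in the maximum norm is $B^r$, and $|B|$ is its Lebesgue measure. We set $H(p)=-p_1\ln p_1-p_2\ln p_2$. The *logarithmic mean* of a function $f$ on $]0,1]$ is

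$$\langle f\rangle_\eta=\frac1{\ln(1/\eta)}\int_\eta^1 f(\varepsilon)\,\frac{d\varepsilon}{\varepsilon}.$$

## 2. Greedy approximation of Pareto frontiers

### 2.1. Greedy runs

Let $K\ge2$ and let $Z\subseteq\mathbb R^K$ be the nonempty compact set of attainable objective vectors. All criteria are minimized. For a finite nonempty $A\subseteq Z$, the ε-indicator is

$$\varepsilon_d(Z,A)=\max_{z\in Z}d(z,A),\qquad\text{where}\quad d(z,A)=\min_{a\in A}\max_i\,(a_i-z_i).$$

The smallest size of a set $A$ with $\varepsilon_d(Z,A)\le\varepsilon$ is denoted by $N^*(\varepsilon)$.

**Definition 1** (Greedy run). A greedy run starts with any nondominated point $a^1$. Write $A_n=\{a^1,\dots,a^n\}$ and $\varepsilon_n=\varepsilon_d(Z,A_n)$. As long as $\varepsilon_n>0$, the next point $a^{n+1}$ is any nondominated point with $d(a^{n+1},A_n)=\varepsilon_n$. The *gain* of this point is $t(a^{n+1})=\varepsilon_n$, and we set $t(a^1)=\infty$. Finally, $A(\varepsilon)$ is the set of points with gain greater than $\varepsilon$, and $N(\varepsilon)$ is its size.

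The gains are nonincreasing, so $A(\varepsilon)$ is the first set $A_n$ with error at most $\varepsilon$. All our results about greedy runs allow arbitrary tie-breaking. Except for the example in Theorem 1 and Example 2, they also allow any starting point.

Diessel's Algorithm 1 produces a greedy run. It selects a corner point $x$ and a nondominated $z$ with $\min_i(x_i-z_i)=\varepsilon_n$ (Diessel, 2021, Theorem 3). No $a\in A_n$ satisfies $a<x$, and hence $d(z,A_n)\ge\varepsilon_n$. The algorithm outputs at most $N(\varepsilon)+1$ points.

### 2.2. Depth and normals

The subproblem that the algorithm solves at a reference point $x$ has the optimal value

$$g(x)=\max_{z\in Z}\min_i\,(x_i-z_i),$$

which we call the *depth* of $x$. The function $g$ is nondecreasing and 1-Lipschitz in the maximum norm. It satisfies $g(x+\tau\mathbf 1)=g(x)+\tau$ and vanishes at nondominated points.

Let $\pi(x)=(x_1-x_K,\dots,x_{K-1}-x_K)$. Since $g(x)=x_K+g(\pi(x),0)$, Fubini's theorem shows that

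$$x\mapsto(\pi(x),g(x))\quad\text{is a volume-preserving bijection of }\mathbb R^K.\tag{1}$$

For $u\in\mathbb R^{K-1}$ let $\gamma(u)$ be the point with $\pi(\gamma(u))=u$ and depth 0. Thus $\gamma$ parametrizes the boundary of $Z+\mathbb R^K_{\ge0}$. The difference of two points of depth 0 always has a nonnegative and a nonpositive entry. Let $P$ be the closure of the image of the nondominated set under $\pi$.

By Rademacher's theorem, the *normal* $p(u)=\nabla g(\gamma(u))$ exists for almost every $u$. It is nonnegative and its entries sum to 1. Let $P_+$ be the set of all $u$ with $p(u)>0$.

We have $P_+\subseteq P$. Indeed, for $u\in P_+$ choose a nondominated $z\le\gamma(u)$. Then $g$ vanishes on the segment between the two points, so $p(u)\cdot(\gamma(u)-z)=0$ and $z=\gamma(u)$.

### 2.3. Two properties of greedy runs

**Lemma 1** (Disjoint cubes). *If $a$ precedes $b$ in a greedy run, then $a_i\ge b_i+t(b)$ for some $i$. The open cubes $a+\,]0,t(a)[^K$ are pairwise disjoint, and*

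$$\varepsilon^{K-1}N(\varepsilon)\le|P^\varepsilon|.$$

*Proof.* The first claim is the definition of the gain, and the coordinate $i$ separates the cubes of $a$ and $b$. For $a\in A(\varepsilon)$, the cube $a+\,]0,\varepsilon[^K$ lies in $\{x:\pi(x)\in P^\varepsilon,\ 0<g(x)<\varepsilon\}$. By (1), this set has volume $\varepsilon|P^\varepsilon|$. □

In particular, $\varepsilon^{K-1}N(\varepsilon)$ is bounded on $]0,1]$, and the errors of a run reach or tend to 0.

**Lemma 2** (Covering). *If $g(x)>0$, then the run contains a point $a<x$ with $t(a)\ge g(x)$.*

*Proof.* Let $n$ be the first index with $\varepsilon_n<g(x)$. All points of $A_n$ have gain at least $g(x)$. Choose $z\in Z$ with $z\le x-g(x)\mathbf 1$. Some $a\in A_n$ satisfies $a\le z+\varepsilon_n\mathbf 1<x$. □

## 3. Bounds for an arbitrary number of criteria

### 3.1. The worst case

**Theorem 1** (Worst-case size). *If $Z\subseteq[0,1]^K$, then every greedy run satisfies $N(\varepsilon)\le K(1+1/\varepsilon)^{K-1}$. For every $\varepsilon\le1/5$ there are a finite set $Z\subseteq[0,1]^K$ and a starting point with $N^*(\varepsilon)=1$ and $N(\varepsilon)>(5\varepsilon)^{-(K-1)}$.*

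*Proof.* The cubes of side $\varepsilon$ in Lemma 1 lie in $[0,1+\varepsilon]^K$. The image of this cube under $\pi$ is tiled by the images of its $K$ lower facets, so it has measure $K(1+\varepsilon)^{K-1}$. The upper bound follows as in Lemma 1.

For the lower bound let $k=\lfloor1/(5\varepsilon)\rfloor$. Let $Z$ consist of $a^1=(3\varepsilon,0,\dots,0)$ and the points

$$z^v=\varepsilon\Big(1-\frac{\|v\|_1}{Kk},\ 1+4v_1,\dots,1+4v_{K-1}\Big),\qquad v\in\{0,\dots,k\}^{K-1}.$$

All these points are nondominated, and $\{z^0\}$ has error at most $\varepsilon$. The value $d(z^v,\{a^1\})$ lies in $[2\varepsilon,3\varepsilon[$ and is strictly increasing in $\|v\|_1$. If $v'\ne v$ and $\|v'\|_1\ge\|v\|_1$, then $d(z^v,\{z^{v'}\})\ge4\varepsilon$. By induction, the run adds all $(k+1)^{K-1}$ points $z^v$ in order of nonincreasing $\|v\|_1$, each with gain at least $2\varepsilon$. □

### 3.2. A bound for each fixed instance

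The instance in Theorem 1 depends on $\varepsilon$. From now on we fix $Z$ and let $\varepsilon$ tend to 0. The idea is to weigh the cubes of Lemma 1 by $1/g$, so that all scales of depth contribute equally. On a hyperplane with normal $p$, a cube of side $t$ then has weight $t^{K-1}h(p)$, where

$$h(p)=\int_{[0,1]^K}\frac{dv}{p\cdot v}\in[2,\infty].$$

The lower bound 2 is Jensen's inequality. For $K=2$, direct integration gives

$$\frac1{h(p)}=\frac{p_1p_2}{H(p)},\tag{2}$$

where the right-hand side is read as 0 if $p_1p_2=0$.

**Theorem 2** (Upper bound for a fixed instance). *For every compact $Z\subseteq\mathbb R^K$ and every greedy run,*

$$\limsup_{\eta\to0}\ \big\langle\varepsilon^{K-1}N(\varepsilon)\big\rangle_\eta\le\frac1{K-1}\int_P\frac{du}{h(p(u))}.$$

*Proof.* Let $S(\eta)$ be the sum of $t(a)^{K-1}$ over all points with $\eta<t(a)\le1$. Integrating point by point and using Lemma 1, we obtain

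$$\int_\eta^1\varepsilon^{K-2}N(\varepsilon)\,d\varepsilon=\frac{S(\eta)}{K-1}+O(1).$$

It therefore suffices to bound $S(\eta)/\ln(1/\eta)$.

Fix $\xi\in\,]0,1/2[$ and $\kappa>0$, and set

$$h_\xi(p)=\int_{]\xi,1[^K}\frac{dv}{p\cdot v+\xi}\ \ge\ 2^{-K-1}.$$

By the theorems of Egorov and Lusin, there is a compact set $G\subseteq P$ with $|P\setminus G|<\kappa$ on which $p$ is continuous and $g$ is uniformly differentiable. The latter means that

$$|g(x)-p(u)\cdot(x-\gamma(u))|\le\omega(r)\,r\qquad\text{for }u\in G,\ \|x-\gamma(u)\|_\infty\le r,$$

where $\omega$ is nondecreasing and $\omega(r)\to0$ as $r\to0$. Extend $u\mapsto1/h_\xi(p(u))$ from $G$ to a continuous function $\varphi:\mathbb R^{K-1}\to[0,2^{K+1}]$. Choose $r\le1$ so small that $5\omega(3r)\le\xi$, and that $\varphi(u')\ge(1-\xi)\varphi(u)$ whenever $u\in G$ and $\|u'-u\|_\infty\le2r$.

Consider a point $a$ with gain $t\in\,]\eta,r]$, and let $Q=a+t\,]\xi,1[^K$. On $Q$ we have $\xi\eta<g<t\le r$ and $\|\pi(x)-\pi(a)\|_\infty<t$. We distinguish two cases.

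1. Some $u\in G$ satisfies $\|u-\pi(a)\|_\infty\le t$. Since $a-\gamma(u)$ has a nonnegative and a nonpositive entry, $\|a-\gamma(u)\|_\infty\le2t$. For $x=a+tv\in Q$ this gives $g(x)=g(x)-g(a)\le t(p(u)\cdot v+\xi)$. Hence
$$\int_Q\frac{\varphi(\pi(x))}{g(x)}\,dx\ge(1-\xi)\,\varphi(u)\,h_\xi(p(u))\,t^{K-1}=(1-\xi)t^{K-1}.$$

2. There is no such $u$. Then $\pi(Q)\subseteq P^r\setminus G$ and $\int_Qdx/g(x)\ge(1-\xi)^Kt^{K-1}$.

The cubes are disjoint, and only finitely many points have gain greater than $r$. Summing over $a$ and applying (1), we get

$$(1-\xi)^KS(\eta)\le O(1)+\ln\frac r{\xi\eta}\cdot\Big(\int_{P^r}\varphi\,du+|P^r\setminus G|\Big).$$

Divide by $\ln(1/\eta)$, and let first $\eta$ and then $r$ tend to 0. The bracket tends to at most $\int_Pdu/h_\xi(p)+(2^{K+1}+1)\kappa$. Now let $\kappa\to0$ and then $\xi\to0$. Since $h_\xi$ increases to $h$, dominated convergence gives the claim. □

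## 4. The entropy law for two criteria

In this section and the next, $K=2$. The parameter is $u=\gamma_1(u)-\gamma_2(u)$, with $\gamma_1$ nondecreasing and $\gamma_2$ nonincreasing. Thus $u$ measures $\ell_1$-length. We write $q=p_1p_2$ and

$$\Lambda=\int_{P_+}q\,du,\qquad\Lambda_H=\int_{P_+}\frac q{H(p)}\,du.$$

### 4.1. Gaps and their errors

For an interval $I=[\alpha,\beta]$, define its corner $x(I)=(\gamma_1(\beta),\gamma_2(\alpha))$ and the two numbers

$$e(I)=g(x(I)),\qquad e_*(I)=-g(\gamma_1(\alpha),\gamma_2(\beta)).$$

Both lie in $[0,|I|]$, are monotone under inclusion, and depend continuously on the endpoints. If $p=p(u)$ exists, then as $r\to0$,

$$\gamma(v)=\gamma(u)+(v-u)(p_2,-p_1)+o(r),\qquad e(J)=q|J|+o(r),\qquad e_*(J)=q|J|+o(r),\tag{3}$$

uniformly for points $v$ and intervals $J$ in $[u-r,u+r]$. The first formula follows from $g(\gamma(v))=0$ and $\pi(\gamma(v))=v$. The other two follow by inserting it into the linearization of $g$.

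We identify a nondominated point with its parameter. A finite nonempty set $A$ of such points divides $\mathbb R$ into closed intervals, which we call its *gaps*. Two of them are unbounded.

**Lemma 3** (Gaps).

1. *If a compact interval $J$ lies in a gap of $A$, then $e(J)\le\varepsilon_d(Z,A)$.*
2. *Let $I$ be a bounded gap of some $A_n$ in a greedy run. Its interior contains a point of $A(\varepsilon)$ if and only if $e(I)>\varepsilon$. The first point $z$ inserted into $I$ satisfies $z\le x(I)-e(I)\mathbf 1$.*

*Proof.* Choose $z\in Z$ with $z\le x(J)-e(J)\mathbf 1$. Every $a\in A$ has $a_1\ge x_1(J)$ or $a_2\ge x_2(J)$. Hence $d(z,A)\ge e(J)$, which proves statement 1.

For a nondominated $z$ in a bounded gap $I$ of $A$, monotonicity of $\gamma$ gives

$$d(z,A)=\min_i\,(x_i(I)-z_i)\le e(I).$$

Together with statement 1, this shows that the first point inserted into $I$ has gain exactly $e(I)$ and satisfies the stated inequality. Later points have no larger gain. Finally, if no point of $A(\varepsilon)$ lies in the interior of $I$, then $e(I)\le\varepsilon$ by statement 1. □

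By Lemma 1, the parameters of distinct points of $A(\varepsilon)$ differ by more than $\varepsilon$.

### 4.2. Smallest approximations

The following benchmark is obtained from the usual left-to-right covering of the frontier; see Diakonikolas & Yannakakis (2009) for its algorithmic use.

**Theorem 3** (Smallest size). *For every compact $Z\subseteq\mathbb R^2$ we have $\varepsilon N^*(\varepsilon)\to\Lambda$.*

*Proof.* Say that $a$ covers $u$ if $a\le\gamma(u)+\varepsilon\mathbf 1$. The parameters covered by $a$ form an interval $J_a$. A compact interval $J$ can be covered by one point of $Z$ if and only if $e_*(J)\le\varepsilon$.

Take a smallest approximation consisting of nondominated points. Its intervals $J_a$ cover $\mathbb R$. Let $f_\varepsilon$ be the sum of the functions $\varepsilon\,1_{J_a}/|J_a|$ over the bounded ones, so that $\int f_\varepsilon\le\varepsilon N^*(\varepsilon)$. For $u\in P_+$, (3) shows that every $J_a$ containing $u$ has length at most $(1+o(1))\varepsilon/q(u)$. Thus $\liminf f_\varepsilon(u)\ge q(u)$, and Fatou's lemma gives the lower bound.

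For the upper bound, cut $[\min P,\max P]$ from left to right into intervals with $e_*=\varepsilon$, followed by a last one with $e_*\le\varepsilon$. Set $f_\varepsilon=\varepsilon/|J|$ on each interval $J$ except the last, and $f_\varepsilon=0$ elsewhere. Then $f_\varepsilon\le1$ and $\varepsilon(N^*(\varepsilon)-1)\le\int f_\varepsilon$.

Let $p(u)$ exist. Along any sequence on which $f_\varepsilon(u)$ stays away from 0, we have $|J|=O(\varepsilon)$, and (3) gives $f_\varepsilon(u)\to q(u)$. Hence $\limsup f_\varepsilon\le q$ almost everywhere, and the reverse Fatou lemma applies. □

### 4.3. Comparison with Kakutani's procedure

Let $p>0$ with $p_1+p_2=1$. For a finite word $w$ over $\{1,2\}$, let $p_w$ be the product of the corresponding entries of $p$; the empty word has $p_w=1$. Define

$$T_p(X)=\#\{w:p_wX>1\}.$$

This is the number of cuts made when an interval of length $X$ is divided in the ratio $p_1:p_2$ until all pieces have length at most 1.

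**Definition 2** (Nonresonant normal). A normal $p$ is *nonresonant* if $p>0$ and $\ln p_1/\ln p_2$ is irrational.

All but countably many normals are nonresonant. The next lemma collects known facts.

**Lemma 4** (Counting cuts).

1. $T_p(X)\le X/\min_ip_i$.
2. *For $X\ge q/2$, the integral $\int_0^XT_p(Y)Y^{-2}dY$ differs from $(\ln X)/H(p)$ by at most $C(p)=\ln(2/q)/H(p)+1/q$.*
3. *If $p$ is nonresonant, then $T_p(X)/X\to1/H(p)$ as $X\to\infty$.*

*Proof.* For $X\le1$ we have $T_p(X)=0$, and statements 1 and 2 are immediate. For $X>1$, the counted words are the inner nodes of a binary tree with $T_p(X)+1$ leaves. The weights $p_w$ of the leaves sum to 1 and lie in $]\min_ip_i/X,\,1/X]$. This gives statement 1.

The entropy of the leaf weights therefore lies between $\ln X$ and $\ln X+\ln(1/q)$. By induction on the tree, it equals $H(p)\sum p_w$, where the sum runs over the inner nodes. The integral equals $\sum p_w-T_p(X)/X$, which gives statement 2.

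Janson (2012, Theorem 5.1 of the arXiv version) proves for nonresonant $p$ that

$$X^{-1}\sum_wf(Xp_w)\to H(p)^{-1}\int_0^\infty f(y)y^{-2}dy,$$

provided that $f\ge0$ is bounded, almost everywhere continuous and $O(y^2)$ near 0. Statement 3 is the case $f=1_{]1,\infty[}$. □

Write $k(\varepsilon,I)$ for the number of points of $A(\varepsilon)$ in the interior of $I$.

**Lemma 5** (Local behavior of the run). *Let $u\in P_+$ not be a point of the run, and let $p=p(u)$, $M>1$ and $\xi\in\,]0,1/2]$. For all sufficiently small $s$, the gap $I$ of $A(s)$ that contains $u$ satisfies $s<|I|\le2s/q$, and*

$$T_p\Big((1-\xi)\frac{q|I|}\varepsilon\Big)\le k(\varepsilon,I)\le T_p\Big((1+\xi)\frac{q|I|}\varepsilon\Big)\qquad\text{for all }\varepsilon\in[s/M,s].$$

*Proof.* The points of $A(s)$ are more than $s$ apart, so $|I|>s$. If $|I|>2s/q$, then $I$ contains an interval $J\ni u$ of length $2s/q$. By (3), $e(J)=2s+o(s)$, contradicting Lemma 3. Thus (3) holds throughout $I$ with error $o(s)$.

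Suppose that a gap $J=[\alpha,\beta]\subseteq I$ is split at the parameter $v$. By Lemma 3 and (3),

$$p_2(\beta-v)\ge q|J|-o(s),\qquad p_1(v-\alpha)\ge q|J|-o(s).$$

The two lengths add up to $|J|$. Hence $\beta-v=p_1|J|+o(s)$ and $v-\alpha=p_2|J|+o(s)$. Label the right part by the letter 1 and the left part by the letter 2.

Choose $D$ with $4(\max_ip_i)^D<1/M$. By induction on the length of $w$, for small $s$ every word of length at most $D$ labels a gap $J_w$ of the run with

$$|J_w|=p_w|I|+o(s),\qquad e(J_w)=qp_w|I|+o(s)>0.$$

Positivity ensures that $J_w$ is eventually split. There are finitely many such words and $|I|>s$. So for small $s$, each $e(J_w)$ lies between $(1-\xi)qp_w|I|$ and $(1+\xi)qp_w|I|$.

For words of length $D$ the larger of these bounds is below $s/M$. Thus words of length at least $D$ are counted neither by $k(\varepsilon,I)$ nor by the two values of $T_p$. By Lemma 3, $k(\varepsilon,I)=\#\{w:e(J_w)>\varepsilon\}$, and the claim follows. □

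### 4.4. The law

**Theorem 4** (Entropy law). *Consider any greedy run on a compact set $Z\subseteq\mathbb R^2$.*

1. *We have $\langle\varepsilon N(\varepsilon)\rangle_\eta\to\Lambda_H$ as $\eta\to0$.*
2. *If $p(u)$ is nonresonant for almost every $u\in P$, then for every continuous function $\psi$,*
$$\varepsilon\sum_{a\in A(\varepsilon)}\psi(\pi(a))\ \to\ \int_{P_+}\psi\,\frac{p_1p_2}{H(p)}\,du\qquad\text{as }\varepsilon\to0.$$
*In particular, $\varepsilon N(\varepsilon)\to\Lambda_H$.*

*Proof of statement 1.* The upper bound follows from Theorem 2 and (2). For the lower bound fix $M>1$, and let $I_s(u)$ be the gap of $A(s)$ containing $u$. Counting points gap by gap, we get

$$\int_{s/M}^sN(\varepsilon)\,d\varepsilon\ge\int_{P_+}\int_{s/M}^s\frac{k(\varepsilon,I_s(u))}{|I_s(u)|}\,d\varepsilon\,du,$$

where unbounded gaps contribute 0. Fix $u$ and $\xi$ as in Lemma 5, and put $X=(1-\xi)q|I_s(u)|/s\ge q/2$. Substitute $Y=Xs/\varepsilon$. For small $s$, Lemmas 5 and 4 show that the inner integral is at least

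$$(1-\xi)\,q\int_X^{MX}\frac{T_p(Y)}{Y^2}\,dY\ge(1-\xi)\,q\Big(\frac{\ln M}{H(p)}-2C(p)\Big).$$

Since $\xi$ is arbitrary, Fatou's lemma yields

$$\liminf_{s\to0}\frac1{\ln M}\int_{s/M}^sN(\varepsilon)\,d\varepsilon\ge\int_{P_+}q\,\max\Big\{0,\frac1{H(p)}-\frac{2C(p)}{\ln M}\Big\}\,du.$$

Averaging over $s=1,M^{-1},M^{-2},\dots$ gives the same lower bound for $\liminf\langle\varepsilon N(\varepsilon)\rangle_\eta$. As $M\to\infty$, the right-hand side increases to $\Lambda_H$.

*Proof of statement 2.* We may assume $\psi\ge0$. Fix $M>1$. Call a gap of $A(M\varepsilon)$ *short* if its length is at most $\sqrt\varepsilon$, and let $W_\varepsilon$ be the union of the short gaps. By Lemma 5, almost every $u\in P$ lies in $W_\varepsilon$ for all small $\varepsilon$. We divide the points of $A(\varepsilon)$ into three groups.

The first group is $A(M\varepsilon)$. By Lemma 1, it contributes $O(1/M)$ to the weighted sum, with a constant independent of $M$ once $M\varepsilon\le1$.

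The second group consists of the points in the interior of gaps that are not short. The open intervals of length $\varepsilon$ centered at these points are disjoint and lie in $P^\varepsilon\setminus W_\varepsilon$. The measure of this set tends to 0, so the group contributes $o(1)$.

The third group consists of the points in the interior of short gaps. Set $f_\varepsilon=\varepsilon k(\varepsilon,I)/|I|$ on each short gap $I$, and $f_\varepsilon=0$ elsewhere. Then $f_\varepsilon\le1$, and its support lies in $P^{\sqrt\varepsilon}$. By uniform continuity of $\psi$ near $P$, the group contributes $\int_P\psi f_\varepsilon\,du+o(1)$.

For almost every $u\in P$, Lemma 5 shows that all limit points of $f_\varepsilon(u)$ lie between

$$q\inf_{X\ge qM/2}\frac{T_p(X)}X\qquad\text{and}\qquad\min\Big\{1,\ q\sup_{X\ge qM/2}\frac{T_p(X)}X\Big\}.$$

Apply Fatou's lemma in both directions, and then let $M\to\infty$. By Lemma 4, both bounds tend to $q/H(p)$, which is at most $1/2$. Dominated convergence completes the proof. □

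**Corollary 1** (Overhead). *Let $Z\subseteq\mathbb R^2$ be compact with $\Lambda>0$. For every greedy run, $N(\varepsilon)/N^*(\varepsilon)$ converges in logarithmic mean to*

$$\frac{\Lambda_H}\Lambda=\int_{P_+}\frac1{H(p)}\cdot\frac{q\,du}\Lambda\ \ge\ \frac1{\ln2}.$$

*The convergence is ordinary under the hypothesis of Theorem 4.2. This hypothesis holds if $Z$ is the image of a bounded mixed-integer linear program with rational data and the frontier has no segment of slope $-1$.*

*Proof.* The first two claims follow from Theorems 3 and 4. The frontier of such a program consists of finitely many points and segments of negative rational slope. On a segment we can write $p=(a/c,b/c)$ with both fractions in lowest terms and $c\ge2$. If $p_1^k=p_2^l$ for positive integers $k,l$, comparing denominators gives $k=l$. Hence $p_1=p_2$, and the slope is $-1$. □

### 4.5. Examples

Table 1 lists the overhead $1/H(p)$ on a single segment. Reciprocal slopes give the same value.

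| slope | $-1$ | $-2$ | $-9$ | $-99$ | $-999$ |
|---|---|---|---|---|---|
| overhead | 1.443 | 1.571 | 3.076 | 17.86 | 126.5 |

*Table 1: Values of the formula in Corollary 1. The first is a logarithmic mean and the others are limits.*

**Example 1.** Normalizing the objectives does not remove the effect. The convex frontier with vertices $(0,1)$, $(\delta,\delta)$, $(1,0)$, where $0<\delta<1/2$, has overhead $1/H(\delta,1-\delta)$. This grows like $1/(\delta\ln(1/\delta))$ as the knee sharpens.

**Example 2.** The nonresonance condition cannot be dropped. Start at an endpoint of the segment from $(0,2)$ to $(2,0)$. The run bisects all gaps, so $N(\varepsilon)=2^k+1$ for $2^{-k}\le\varepsilon<2^{1-k}$. Thus $\varepsilon N(\varepsilon)$ has lower limit 1 and upper limit 2.

## 5. The best possible overhead of nested approximations

Part of the overhead is unavoidable, because the greedy algorithm never discards a point and can be stopped at any accuracy. For any sequence $b=(b^1,b^2,\dots)$ in $Z\subseteq\mathbb R^2$, let $N_b(\varepsilon)$ be the first $n$ for which $\{b^1,\dots,b^n\}$ has error at most $\varepsilon$.

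The following algorithm selects gaps as before, but cuts them in a fixed ratio. It uses the same subproblem at one additional reference point per iteration.

> **Algorithm 1: Greedy selection with a fixed splitting ratio**
>
> **Input:** $\theta\in\,]0,1[$.
>
> Output the two lexicographic optima, and start with the single interval $[\min P,\max P]$.
>
> **while** some current interval has $e(I)>0$ **do**
> 1. Select a current interval $I=[\alpha,\beta]$ with maximal $e(I)$.
> 2. Solve the subproblem at $x=(1-\theta)\gamma(\alpha)+\theta\gamma(\beta)$. This gives $\gamma(v)=x-g(x)\mathbf 1$ for $v=\alpha+\theta(\beta-\alpha)$.
> 3. Output a nondominated optimal solution $z$ of this subproblem. It satisfies $z\le\gamma(v)$.
> 4. Replace $I$ by $[\alpha,v]$ and $[v,\beta]$.

As in the proof of Lemma 3, the error of the current output is at most the largest current value $e(I)$.

**Theorem 5** (Nested approximations). *Let $Z\subseteq\mathbb R^2$ be compact with $\Lambda>0$.*

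1. *Every sequence $b$ in $Z$ satisfies $\limsup_{\varepsilon\to0}N_b(\varepsilon)/N^*(\varepsilon)\ge1/\ln2$.*
2. *If $(\theta,1-\theta)$ is nonresonant, the output $b$ of Algorithm 1 satisfies $\limsup_{\varepsilon\to0}N_b(\varepsilon)/N^*(\varepsilon)\le1/H(\theta,1-\theta)$.*

*Proof of statement 1.* We may assume that the points are nondominated and that $\limsup\varepsilon N_b(\varepsilon)<C<\infty$. Let $\varepsilon_n$ be the error after $n$ points. Then

$$\sum_{n<N_b(\eta)}\varepsilon_n=\eta\,(N_b(\eta)-1)+\int_\eta^\infty(N_b(\varepsilon)-1)\,d\varepsilon\le C\ln(1/\eta)+O(1).$$

Fix $\xi\in\,]0,1[$. Let $G_r$ be the set of $u\in P_+$ such that $q(u)\ge r$ and $e(J)\ge(1-\xi)q(u)|J|$ for all intervals $J\ni u$ of length at most $r$. By (3), $G_r$ increases to $P_+$ as $r\to0$. Define $\mu(I)=\int_{I\cap G_r}q\,du$.

Once $\varepsilon_n<(1-\xi)r^2$, Lemma 3 shows that every gap meeting $G_r$ is shorter than $r$. From then on, every gap satisfies $\mu(I)\le\varepsilon_n/(1-\xi)$.

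Consider the entropy $E_n=-\sum_I\mu(I)\ln\mu(I)$ of the gaps after $n$ points. It is at least $\mu(\mathbb R)\ln((1-\xi)/\varepsilon_n)$. Splitting a gap $I$ raises it by at most $\mu(I)\ln2$. Taking $n=N_b(\eta)$, we obtain

$$\mu(\mathbb R)\ln(1/\eta)\le\frac{\ln2}{1-\xi}\,C\ln(1/\eta)+O(1).$$

Letting $\eta$, $r$ and $\xi$ tend to 0 in this order gives $C\ge\Lambda/\ln2$. Theorem 3 completes the argument.

*Proof of statement 2.* Write $T=T_{(\theta,1-\theta)}$, $\theta_0=\min\{\theta,1-\theta\}$ and $L=\max P-\min P$. Consider the infinite tree of intervals obtained by always splitting at the fraction $\theta$. Then $N_b(\varepsilon)$ is at most 2 plus the number of its intervals with $e(J)>\varepsilon$.

Fix $M>1$ and let $M\varepsilon<L$. By Lemma 4, at most $L/(\theta_0M\varepsilon)$ intervals of the tree are longer than $M\varepsilon$. The maximal intervals of length at most $M\varepsilon$ partition $[\min P,\max P]$, and each is longer than $\theta_0M\varepsilon$. On each such interval $I$, set

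$$f_\varepsilon=\frac\varepsilon{|I|}\,\#\{J\subseteq I\text{ in the tree}:e(J)>\varepsilon\}.$$

Since $e(J)\le|J|$, Lemma 4 gives $f_\varepsilon\le1/\theta_0$.

Let $p(u)$ exist and fix $\xi\in\,]0,1[$. For small $\varepsilon$, (3) shows that every counted interval satisfies $q(u)|J|>(1-\xi)\varepsilon$. The count is therefore at most $T\big(q(u)|I|/((1-\xi)\varepsilon)\big)$. Hence

$$\limsup_{\varepsilon\to0}f_\varepsilon(u)\le q(u)\sup_{X>q(u)\theta_0M}\frac{T(X)}X.$$

Apply the reverse Fatou lemma and let $M\to\infty$. By Lemma 4, $\limsup\varepsilon N_b(\varepsilon)\le\Lambda/H(\theta,1-\theta)$. The claim now follows from Theorem 3. □

Nonresonant ratios accumulate at $1/2$, so the constant $1/\ln2$ is sharp on every such instance. For example, $\theta=0.49$ gives an upper limiting overhead below $1.444$, also on the frontiers of Example 1.

## 6. Unbounded overhead for three criteria

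For three criteria, one new point can remove several corner points, and the regions of the frontier are no longer refined independently. We nevertheless show that small entries of the normal force a large overhead. Let $p>0$ with $p_1+p_2+p_3=1$, put $\delta=\min_ip_i$, and consider

$$Z_p=\{z\in\mathbb R^3_{\ge0}:p\cdot z=1\}.$$

**Theorem 6** (Triangular frontiers). *On $Z_p$ we have $1\le\varepsilon^2N^*(\varepsilon)\le48$ for all $\varepsilon\le1$. Every greedy run satisfies*

$$\frac1{1792\sqrt\delta\,\log_2(4/\delta)}\le\liminf_{\eta\to0}\langle\varepsilon^2N(\varepsilon)\rangle_\eta\le\limsup_{\eta\to0}\langle\varepsilon^2N(\varepsilon)\rangle_\eta\le\frac1{8p_1p_2p_3}.$$

*Proof.* The triangle $P=\pi(Z_p)$ has area $1/(2p_1p_2p_3)$, and $h(p)\ge2$. The last inequality thus follows from Theorem 2.

For the rest of the proof we use the coordinates $y_i=p_iz_i$. The frontier becomes the standard triangle $\Delta=\{y\ge0:\sum_iy_i=1\}$, and the direction $\mathbf 1$ becomes $p$. We assume $p_3=\delta$.

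*Smallest approximations.* One point covers a subset of a copy of $\Delta$ scaled by $\varepsilon$, so $N^*(\varepsilon)\ge\varepsilon^{-2}$. Conversely, round $y\in\Delta$ down to a point $b$ of the grid $(\varepsilon/3)\mathbb Z^3$. Then $1-\varepsilon<\sum_ib_i\le1$, and the point $b+(1-\sum_ib_i)p\in\Delta$ covers $y$. There are at most $3(3/\varepsilon+1)^2\le48/\varepsilon^2$ such grid points.

*Tracing the run backwards.* In the new coordinates, Lemmas 2 and 1 state the following.

- **(C)** For $b\in\Delta$ and $\tau>0$, the run contains a point $y<b+\tau p$ with $t(y)\ge\tau$.
- **(E)** If $y'$ precedes $y$, then $y'<y+t(y)p$ does not hold.

We also use that two points of $\Delta$ below a vector with coordinate sum $1+\tau$ differ by at most $\tau$ in each coordinate.

Set $m=\lceil\delta^{-1/2}\rceil\le2\delta^{-1/2}$ and $R=\lceil\log_2(1/\delta)\rceil$. For $s>0$ let $s_j=2^js$, and call $[s_j,s_{j+1}[$ the *class* $j$. Assume that $s$ is so small that $17ms_R\le1/6$.

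Fix $b\in\Delta$ with all coordinates at least $1/6$, and consider the level $\ell=b_3+\delta s$. We construct points $y^0,y^1,\dots$ of the run with strictly increasing gains $t_k\ge s$ and with

$$\ell-s\le y^k_3<\ell.$$

The point $y^0$ is obtained from (C) with $\tau=s$, so $\|y^0-b\|_\infty\le s$. Given $y^k$, we stop if one of the following conditions holds:

1. $t_k\ge s_R$;
2. $t_k<s_R$ and $\lambda_k:=\ell-y_3^k-\delta t_k\le0$;
3. $t_k<s_R$ and the last $2m$ gains $t_{k-2m+1},\dots,t_k$ lie in the same class.

Otherwise $0<\lambda_k<s$. With $e_3=(0,0,1)$, apply (C) to the point $y^k+\lambda_k(e_3-p)$ and to $\tau=t_k+\lambda_k$. We check below that this point lies in $\Delta$. We obtain

$$y^{k+1}<y^k+t_kp+\lambda_ke_3,\qquad t_{k+1}\ge t_k+\lambda_k,\qquad\|y^{k+1}-y^k\|_\infty\le2t_k.$$

The first inequality gives $y_3^{k+1}<\ell$. As $y^{k+1}$ has the larger gain, it precedes $y^k$. So (E) forces $y_3^{k+1}\ge y_3^k+\delta t_k$, and the bounds on the third coordinate are preserved.

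Each class contains at most $2m$ of the gains, so the construction stops. If $t_0,\dots,t_{k-1}<s_{j+1}$, then

$$\|y^k-b\|_\infty\le s+4m(s_1+\dots+s_{j+1})\le16ms_j.\tag{4}$$

In particular, all coordinates of $y^k$ are at least $s$. This justifies the application of (C).

*What stopping implies.* Under condition 1 we have $\ell-y_3^k\le s\le\delta s_R$. Under condition 2, with $t_k$ in class $j$, we have $\ell-y_3^k\le2\delta s_j$. In both cases there are $j\in\{0,\dots,R\}$ and a point $y$ of the run with

$$t(y)\ge s_j,\qquad|y_1-b_1|\le16ms_j,\qquad0<\ell-y_3\le2\delta s_j.\tag{5}$$

Under condition 3, with class $j$, we have

$$\sum_{l=k-2m+1}^{k-1}\lambda_l\le t_k-t_{k-2m+1}<s_j.$$

At least $m$ of these $2m-1$ terms are smaller than $s_j/m$. Since $1/m+2\delta\le3\sqrt\delta$, there are $m$ distinct points $y$ of the run with

$$t(y)\ge s_j,\qquad|y_1-b_1|\le16ms_j,\qquad0<\ell-y_3\le3\sqrt\delta\,s_j.\tag{6}$$

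*Averaging over $b$.* In the coordinates $(b_1,b_3)$, the admissible points $b$ form a triangle of area $1/8$. For all but countably many $s$, exactly $N(s_j)$ points have gain at least $s_j$, for every $j$.

A fixed point $y$ satisfies (5) for a set of $b$ of area at most $64m\delta s_j^2\le128\sqrt\delta\,s_j^2$. It satisfies (6) for a set of area at most $96m\sqrt\delta\,s_j^2$. Hence the set of $b$ for which $m$ points satisfy (6) has area at most $96\sqrt\delta\,s_j^2N(s_j)$. Every admissible $b$ falls under one of these cases, so

$$\frac18\le224\sqrt\delta\sum_{j=0}^Rs_j^2N(s_j).$$

Take the logarithmic mean over $s$. Since $s^2N(s)$ is bounded on $]0,1]$, each summand has the same mean up to $o(1)$. The lower bound follows from $R+1\le\log_2(4/\delta)$. □

## 7. Conclusion and outlook

For two criteria, the number of points used by the greedy ε-indicator algorithm is determined by the entropy of the normals of the frontier. Theorem 4 gives the leading constant in logarithmic mean for every compact instance. In the nonresonant case it also gives the limit and the distribution of the points.

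When the smallest approximations have size of order $1/\varepsilon$, the overhead has two parts. The factor $1/\ln2$ is required of every nested approximation in the upper limit. The rest comes from inserting the worst-covered point itself, and Algorithm 1 makes it arbitrarily small.

For more criteria our results are bounds, not an exact law. The following questions remain open:

- What is the true order of the overhead on the triangles $Z_p$? The two bounds in Theorem 6 do not match.
- Is the overhead unbounded over full-dimensional linear frontiers for $K\ge4$? The area estimate for (6) is not strong enough in higher dimensions.
- Is Theorem 2 sharp up to a factor depending only on $K$?
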